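# Hierarchical Finite State Machines with History: Optimal Planning in Linear Time for Bounded Machine Size and Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal planning in a hierarchical finite state machine (HFSM) whose machines keep their state after they are left. A configuration then assigns a state to each of the $N$ machines, so there are exponentially many configurations, and a goal may constrain every machine. We prove that the hierarchy still decomposes exactly: of all the exits taken from a subsystem, only the number of each kind and the last one matter. If every machine resumes where it was left, and machine size and alphabet are bounded, an optimal plan between any two configurations can be computed in time $O(N)$, at any depth. If some machines restart instead, the time is polynomial for bounded alphabets and machines of bounded treewidth. For arbitrary re-entry rules, deciding whether a plan within a given cost exists is NP-complete, although plans can be exponentially long. Lower bounds under the Exponential Time Hypothesis complement both algorithms. Throughout, there is no concurrency, and the way a machine is re-entered does not depend on the entering transition.

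## I. Introduction

### A. Motivation

Stefansson and Johansson [1] showed how to plan optimally in an HFSM by computing one exit cost per machine and input. Their example is a robot that travels between warehouses and scans test tubes at work desks. In their model, a machine restarts whenever it is entered. A desk therefore forgets the scan once the robot leaves, and the goal of having scanned a tube at each of several desks cannot be expressed in that hierarchy.

Physical subsystems usually remember. An unlocked door stays unlocked and a finished task stays finished. Harel's statecharts [3] model this by *history*: a machine resumes in the state in which it was left.

History changes the scale of the problem. With $N$ machines of $b$ states each, the model of [1] has at most $bN$ states, whereas there are now $b^N$ configurations. A plan may also cross a subsystem many times, and each crossing affects the later ones. It seems that a subsystem must be summarised by a cost for every sequence of exits. We show that a summary of constant size suffices when all machines have history and machine size and alphabet are bounded.

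### B. Contribution

Let $\Sigma$ be the input alphabet and $b$ the largest number of states in a machine.

Firstly, we prove a decomposition theorem for arbitrary re-entry rules (Theorem 1). Subsystems can be planned independently, each choosing its own order of exits. Their plans always fit together, provided that parent and child agree on the exit counts and on the last exit.

Secondly, we obtain optimal planning algorithms. When all machines have history, an offline step takes time $N\,2^{O(b|\Sigma|)}$, and an online step revisits only the ancestors of the machines where the objective changes (Theorem 2). For any mixture of history and reset machines, planning is polynomial if $|\Sigma|$ and the treewidth of the individual machines are bounded, whatever their size (Theorem 3).

Thirdly, we prove lower bounds that separate these cases (Theorem 4). In the table, $p=b+|\Sigma|$ and ETH is the Exponential Time Hypothesis.

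| Machines | Upper bound | Lower bound |
|---|---|---|
| History | $N\,2^{O(b\lvert\Sigma\rvert)}$ | Exponential in each of $b$ and $\lvert\Sigma\rvert$, under ETH |
| History and reset | $(b\lvert\Sigma\rvert N)^{O(p)}$ | Exponent of $N$ not $o(p/\log p)$, under ETH |
| Arbitrary re-entry | In NP | NP-hard for $b=3$, $\lvert\Sigma\rvert=2$ |

### C. Related Work

We build on the formalism of [1]. The later paper [2] adds reconfiguration and identical machines, but machines still restart on entry. They also do so in the hierarchical model checking of Alur and Yannakakis [4].

Our main tool is the last-exit argument behind the BEST theorem on Euler tours [5], of which Lemma 2 is a form. Flow certificates and last-exit conditions have been used for the switching problem ARRIVAL [6], [7]. The closest earlier results are due to Fearnley et al. [8] and Ani et al. [9], who show that reachability is NP-complete in a flat network of explicitly given, stateful components with one entrance each.

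Our subsystems are nested and have exponentially many states, so those results do not apply directly. Flattening does not help either. It turns the history of a machine into a component that is written through several entrances and read through another, and general networks of such components are PSPACE-complete [9]. Recursive ARRIVAL [10] is hierarchical, but has no controller and starts each call afresh.

Within one machine, we use two ideas from the travelling salesman problem: enumerating a connected skeleton and completing it by a flow [11], and tracking flow imbalances along a tree decomposition [12]. Finally, a tree of interacting components does not by itself make planning easy. Classical planning is NP-hard already for chain causal graphs with multi-valued variables [13].

### D. Outline

Section II defines the model. Section III gives the decomposition theorem and the algorithms, Section IV the lower bounds, and Section V concludes. The proofs are collected in the Appendix.

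## II. Problem Formulation

### A. Hierarchical Finite State Machines with History

**Definition 1 (Mealy machine with re-entry).** An MM is a tuple $M=(Q,\Sigma,\delta,\gamma,\rho)$, with finite state set $Q$ and finite input set $\Sigma$. The transition function $\delta:Q\times\Sigma\rightharpoonup Q$ is partial.

- Where $\delta(q,x)$ is defined, $(q,x)$ is an *internal arc* from $q$ to $\delta(q,x)$, with rational cost $\gamma(q,x)\ge0$.
- Every other pair $(q,x)$ is an *exit arc* from $q$ to a state $\rho(q,x)\in Q$, with cost $\gamma(q,x)=0$.

These arcs form the *graph* of $M$. We write $\mathrm{next}(q,x)$ for the head of the arc $(q,x)$.

The state $\rho(q,x)$ is where $M$ waits until it is entered again. We call $M$ a *history machine* if $\rho(q,x)=q$ for all exit arcs. We call it a *reset machine* if $\rho(q,x)$ is always one fixed start state.

**Definition 2 (Hierarchical Mealy machine).** An HiMM $Z$ is a rooted tree of MMs with a common input set and disjoint state sets. Each state $q$ is either a *leaf* or is *refined* by its own child machine $M_q$. Each machine except the root refines exactly one state. The *subsystem* $Z_M$ consists of $M$ and its descendants, and a *configuration* assigns a state to each of these machines.

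An input $x$ acts on $Z_M$ as follows, where $q$ is the current state of $M$.

1. If $q$ is refined, $x$ is applied to $Z_{M_q}$. Unless $x$ exits $Z_{M_q}$, nothing else happens.
2. If $q$ is a leaf, or if $x$ exits $Z_{M_q}$, then $M$ *takes* the arc $(q,x)$. It moves to $\mathrm{next}(q,x)$ and pays $\gamma(q,x)$. The input *exits* $Z_M$ if this is an exit arc.

Machines that take no arc keep their state. Following the current states downwards from $M$ leads to the *active leaf*.

We write $N$ for the number of machines, $b$ for the largest size of a state set, and $n\le bN$ for the sum of these sizes. In time bounds we assume $b,|\Sigma|\ge2$ and count arithmetic operations at unit cost. All numbers that occur have polynomial bit length.

### B. Problem Statement

A *planning objective* $(Z,\kappa,G)$ specifies an initial configuration $\kappa$ and a set $G_M$ of goal states for each machine $M$. A plan $u\in\Sigma^*$ is *feasible* if, when applied from $\kappa$, no input exits $Z$ and every machine $M$ ends in $G_M$. We seek a feasible plan of least cumulative cost.

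Singleton goal sets prescribe a complete configuration. If $G_M$ contains all states of $M$, then $M$ is unconstrained.

**Remark 1.** The problem of [1] is a special case. All machines are reset machines, those off the initial active path begin in their start states, and only those on the path to the goal leaf are constrained.

## III. Hierarchical Planning

### A. Overview

Consider a history machine that is set irreversibly to exit either with $x$ or with $y$. Both of its exit costs are finite, yet it cannot provide both exits. Another machine may provide $x$ and later $y$, but not the reverse. Thus individual exit costs are insufficient, and subsystems do restrict the order of their exits.

The key fact is that a parent can adapt to these restrictions. If its children reorder their exits, each keeping its last exit last, the parent can reorder its own walk at no extra cost. This reorders the exits of the parent, again keeping the last one, so the argument repeats one layer higher.

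### B. Decomposition

We add a *stop input* $\bot$, which is an exit arc from every state to itself. Put $\Sigma_\bot=\Sigma\cup\{\bot\}$ and $k=|\Sigma_\bot|$.

A *run* of $Z_M$ is a word over $\Sigma_\bot$ applied to $Z_M$ alone, starting from $\kappa$ and continuing after each exit. Its *exit word* consists of the inputs that exit $Z_M$. A run is *closed* if it is empty or its last input exits. It is *successful* if it is closed and leaves every machine of $Z_M$ in its goal set.

Every occurrence of $\bot$ exits. Hence the successful runs of $Z$ with exit word $\bot$ are exactly the words $u\bot$ with $u$ a feasible plan.

The *signature* of a nonempty word is $(\mu,\ell)$, where $\mu_x$ counts the occurrences of $x$ and $\ell$ is the last letter. The empty word has signature $0$. Let $s_\bot$ be the signature of the word $\bot$.

**Definition 3 (Schedule).** A schedule $\sigma$ of $M$ assigns a signature $\sigma_q$ to each state $q$ of $M$. Write $f(q,x)$ for its counts, $\lambda(q)$ for its last letter, and $U=\{q:\sigma_q\ne0\}$. For $q\in U$, call $(q,\lambda(q))$ the *last arc* of $q$.

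A schedule is either *idle*, meaning $U=\emptyset$ and $\kappa(M)\in G_M$, or it comes with an *anchor* $a\in U$ such that:

- **(S1)** The last arc of $a$ is an exit arc, and its head $\tau$ lies in $G_M$.
- **(S2)** For every state $q$,
$$\sum_x f(q,x)-\sum_{(q',x):\,\mathrm{next}(q',x)=q}f(q',x)=[q=\kappa(M)]-[q=\tau].$$
- **(S3)** From every state of $U\setminus\{a\}$, following last arcs leads to $a$.

Here $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. The *cost* of $\sigma$ is $\sum_{q,x}\gamma(q,x)f(q,x)$. Its *output* is $0$ if it is idle. Otherwise the output is $(\mu,\lambda(a))$, where $\mu_x$ is the sum of $f$ over the exit arcs with letter $x$.

**Definition 4 (Certificate).** A certificate for $Z_M$ consists of a schedule for each of its machines, such that the schedule of $M_q$ has output $\sigma_q$ for every refined state $q$. Its cost is the sum of the costs of the schedules. Its output is the output of the schedule of $M$.

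**Theorem 1 (Planning equivalence).** *For arbitrary re-entry maps $\rho$, the following hold.*

*(i) Every successful run of $Z_M$ yields a certificate of the same cost, in which $f(q,x)$ is the number of times the arc $(q,x)$ is taken. The output is the signature of the exit word.*

*(ii) Given a certificate for $Z_M$, choose for each leaf $q$ any word $w_q$ with signature $\sigma_q$. Repeatedly apply the first unused letter in the word of the active leaf, until that word has none. This uses all letters of all words and gives a successful run. The run has the cost of the certificate, and the signature of its exit word is the output.*

Let $F_M(s)\in[0,\infty]$ be the least cost of a successful run of $Z_M$ whose exit word has signature $s$. Put $F_q=F_{M_q}$ for refined states and $F_q\equiv0$ for leaves. By Theorem 1,

$$F_M(s)=\min\Big\{\mathrm{cost}(\sigma)+\sum_qF_q(\sigma_q)\;:\;\sigma\text{ is a schedule of }M\text{ with output }s\Big\}.\tag{1}$$

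The optimal planning cost is $F_{M_0}(s_\bot)$, where $M_0$ is the root.

### C. Offline Step

In this subsection and the next, all machines are history machines. A signature is *reduced* if its counts are at most $1$. A nonzero reduced signature is thus a set of inputs with one member marked as last. Let $\bar s$ be obtained from $s$ by lowering every positive count to $1$.

**Proposition 1.** *If all machines of $Z_M$ are history machines, then $F_M(s)=F_M(\bar s)$ for every signature $s$.*

A subsystem is therefore summarised by a table of $1+k2^{k-1}$ numbers, regardless of its size and depth.

To compute the table, define a *pattern* $\pi$ of $M$ to be a reduced signature $\pi_q$ for each state, together with an anchor $a$ with $\pi_a\neq0$. Its *support* consists of the arcs $(q,x)$ such that $x$ occurs in $\pi_q$. The pattern is *admissible* if it satisfies (S1) and (S3), and no two exit arcs of its support carry the same letter. Its output, defined as for schedules, is then reduced.

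The *completion problem* for $\pi$ asks for integer counts $f$ of least cost that satisfy (S2) and

- $f=0$ off the support;
- $f=1$ on the exit arcs of the support;
- $f\ge1$ on the internal arcs of the support.

This is a minimum-cost flow problem on at most $b$ vertices.

> **Algorithm 1 (Offline step).** For each machine $M$, children before parents:
> 1. Set $c^M_s\leftarrow\infty$ for all reduced $s$. Let $c^q=c^{M_q}$ for refined states and $c^q\equiv0$ for leaves.
> 2. If $\kappa(M)\in G_M$, set $c^M_0\leftarrow\sum_qc^q_0$ and store the idle schedule.
> 3. For each admissible pattern $\pi$, with output $s$, solve its completion problem. If it is solvable, add $\sum_qc^q_{\pi_q}$ to its optimal cost. If the sum is below $c^M_s$, update $c^M_s$ and store the completed schedule.

**Proposition 2.** *Algorithm 1 computes $c^M_s=F_M(s)$ for all reduced $s$, in time $2^{O(b|\Sigma|)}$ per machine. The stored schedules can be chosen with all counts at most $b|\Sigma|+2$.*

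### D. Online Step

Suppose that the tables have been computed for one objective. A new objective may differ in the initial states, goal sets, transitions or costs of some machines, which remain history machines.

> **Algorithm 2 (Online step).**
> 1. Recompute the tables of the changed machines and their ancestors. If $c^{M_0}_{s_\bot}=\infty$, report that there is no feasible plan.
> 2. Send the request $s_\bot$ to the root. A machine with request $s$ takes its stored schedule for $\bar s$. If $s=(\mu,\ell)$, then for each $x$ with $\mu_x>0$, it raises the count of its unique used exit arc with letter $x$ to $\mu_x$. It sends the resulting $\sigma_q$ to each child $M_q$.
> 3. Generate inputs as in Theorem 1(ii), and omit the final $\bot$.

**Theorem 2 (History machines).** *Let all machines of $Z$ be history machines.*

*(i) In time $N\,2^{O(b|\Sigma|)}$, one can decide feasibility and, if the objective is feasible, compute an optimal plan. The plan has length $O(b^2|\Sigma|^2N)$.*

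*(ii) Let $b$ and $|\Sigma|$ be bounded. After a change at $t\ge1$ machines, the new optimal cost is obtained in time $O(t(1+\mathrm{depth}(Z)))$. An optimal plan can then be executed in time $O(1+\mathrm{depth}(Z))$ per input.*

*(iii) Suppose that identical subsystems with identical initial states and goals are stored only once, leaving $N'$ machines. Then the optimal cost is computed in time $N'\,2^{O(b|\Sigma|)}$.*

In (iii), the number of configurations can be doubly exponential in $N'$.

### E. Mixing History and Reset Machines

A reset machine must be crossed anew on every visit. Repeated exits may then have a cost, so Proposition 1 fails. Equation (1) remains valid, and we can bound the counts that it needs.

**Proposition 3.** *Suppose that every simple directed cycle in the graph of every machine contains at most one exit arc. If the objective is feasible, then some cheapest certificate with output $s_\bot$ satisfies $\sum_xf(q,x)\le2n$ for all states $q$.*

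History machines meet this condition because their exit arcs are loops. Reset machines meet it because all their exit arcs, except the $\bot$-loops, have the same head.

Suppose that the graph of each machine, with directions ignored, is given with a tree decomposition of width at most $\omega$ and with polynomially many bags. For fixed $\omega$, such decompositions can be found in polynomial time when they exist [15]. One may always use a single bag and $\omega=b-1$. Put
$$\beta=\min\{b,(\omega+1)k\}.$$

**Proposition 4.** *Let the re-entry maps be arbitrary and $L\ge1$. Among the certificates with output $s_\bot$ and all counts at most $L$, a cheapest one can be found, if any exists, in time $N(bkL)^{O(\beta+k)}$.*

Taking $L=2n$ and applying Theorem 1 gives the following result.

**Theorem 3 (History and reset machines).** *Let every machine be a history or a reset machine, or more generally meet the cycle condition of Proposition 3. Then feasibility can be decided, and an optimal plan computed, in time $(kn)^{O(\beta+k)}$. This is polynomial for bounded $|\Sigma|$ and $\omega$. Every feasible objective has an optimal plan of length at most $2n^2$.*

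## IV. Lower Bounds

A *toggle* has states $0$ and $1$, an exit arc $(0,x)$ to $1$, and an exit arc $(1,y)$ to $0$. Its other arcs over $\Sigma=\{x,y\}$ are internal loops. It violates the cycle condition with only two states, and allowing it already makes planning hard.

**Theorem 4.**

*(i) Under ETH, the optimal cost for history machines cannot be computed in time $2^{o(b)}N^{O(1)}$, even if $|\Sigma|=2$. Nor can it be computed in time $2^{o(|\Sigma|)}N^{O(1)}$, even if $b=2$.*

*(ii) Let $p=b+|\Sigma|$. Under ETH, the optimal cost for history and reset machines cannot be computed in time $g(p)N^{o(p/\log p)}$ for any computable function $g$.*

*(iii) For arbitrary re-entry maps, deciding whether there is a feasible plan of cost at most a given number is in NP. Feasibility is NP-hard already for $b=3$ and $|\Sigma|=2$, with only history machines, reset machines and toggles. In this class, shortest feasible plans can have length $2^{\Omega(N)}$.*

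By (i), Theorem 2 has the right exponential order in either parameter when the other is fixed. By (ii), under ETH, its linear bound does not extend to mixtures, whatever computable factor depending on $b$ and $|\Sigma|$ is allowed.

## V. Conclusion

Hierarchical planning remains exact when subsystems remember their state, because only exit counts and the last exit must be coordinated between layers. For bounded machine size and alphabet, this gives linear time with history machines and polynomial time with any mixture of history and reset machines, although the configuration space is exponential.

The results are theoretical. The factor $2^{O(b|\Sigma|)}$ is prohibitive for large individual machines, and we have not evaluated the algorithms numerically. We also leave open the case, allowed in statecharts, where some transitions enter a machine through its history and others restart it. Our reordering argument does not cover it, since the exits of a subsystem then depend on how it was entered.

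## References

[1] E. Stefansson and K. H. Johansson. Hierarchical finite state machines for efficient optimal planning in large-scale systems. arXiv:2212.03724, 2022.

[2] E. Stefansson and K. H. Johansson. Efficient planning in large-scale systems using hierarchical finite state machines. arXiv:2501.08918, 2025.

[3] D. Harel. Statecharts: A visual formalism for complex systems. *Science of Computer Programming*, 8(3):231–274, 1987.

[4] R. Alur and M. Yannakakis. Model checking of hierarchical state machines. *ACM SIGSOFT Software Engineering Notes*, 23(6):175–188, 1998.

[5] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217, 1951.

[6] J. Dohrau, B. Gärtner, M. Kohler, J. Matoušek, and E. Welzl. ARRIVAL: A zero-player graph game in NP ∩ coNP. In *A Journey Through Discrete Mathematics*. Springer, 2017.

[7] B. Gärtner, T. D. Hansen, P. Hubáček, K. Král, H. Mosaad, and V. Slívová. ARRIVAL: Next stop in CLS. arXiv:1802.07702, 2018.

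[8] J. Fearnley, M. Gairing, M. Mnich, and R. Savani. Reachability switching games. arXiv:1709.08991, 2017.

[9] H. Ani, E. D. Demaine, D. H. Hendrickson, and J. Lynch. Trains, games, and complexity: 0/1/2-player motion planning through input/output gadgets. arXiv:2005.03192, 2020.

[10] T. Webster. The recursive Arrival problem. arXiv:2310.01004, 2023.

[11] S. S. Cosmadakis and C. H. Papadimitriou. The traveling salesman problem with many visits to few cities. *SIAM Journal on Computing*, 13(1):99–108, 1984.

[12] D. Marx, A. Salmasi, and A. Sidiropoulos. Constant-factor approximations for asymmetric TSP on nearly-embeddable graphs. In *APPROX/RANDOM*, 2016.

[13] O. Giménez and A. Jonsson. The complexity of planning problems with simple causal graphs. *Journal of Artificial Intelligence Research*, 31:319–351, 2008.

[14] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

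[15] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[16] K. Jansen, S. Kratsch, D. Marx, and I. Schlotter. Bin packing with fixed number of bins revisited. *Journal of Computer and System Sciences*, 79(1):39–49, 2013.

## Appendix

### A. Proof of Theorem 1

All walks below lie in the graph of $M$ and start at $\kappa(M)$. The *departure word* $w_q$ of a walk lists, in order, the letters of the arcs by which it leaves $q$. Loops count as departures.

**Lemma 1.** *Let $v$ be a closed run of $Z_M$. Let $W$ be the walk taken by $M$, and let $v_q$ consist of the inputs applied while $M$ is in state $q$. Then:*

- *$W$ is empty or ends with an exit arc, and its exit arcs spell the exit word of $v$;*
- *$v_q=w_q$ for each leaf $q$ of $M$;*
- *$v_q$ is a closed run of $Z_{M_q}$ with exit word $w_q$ for each refined $q$.*

*Conversely, let $W$ be empty or end with an exit arc, and let words $v_q$ satisfy the last two conditions. Then they arise in this way from a closed run of $Z_M$.*

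*Proof.* By Definition 2, $Z_{M_q}$ changes only while $M$ is in $q$, and $M$ takes an arc from $q$ exactly when this subsystem is exited. It remains to check that a nonempty $v_q$ is closed. Its last input is either the last input of $v$, or one after which $M$ is no longer in $q$. In both cases $M$ takes an arc, so that input exits $Z_{M_q}$.

For the converse, cut each $v_q$ after every exiting input, or after every letter if $q$ is a leaf. As $v_q$ is closed, this gives exactly $|w_q|$ blocks. Follow $W$ and replace its $i$th departure from $q$ by the $i$th block of $v_q$.

By induction along $W$, this block starts with $M$ in $q$ and, if $q$ is refined, with $Z_{M_q}$ as its previous blocks left it. Hence $M$ stays in $q$ until the last input of the block, and then takes the prescribed arc. The resulting run is closed because $W$ is empty or ends with an exit arc. ∎

**Lemma 2 (cf. [5]).** *In both parts, $\tau$ denotes the head of the last arc of $a$.*

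*(a) The signatures of the departure words of a nonempty walk satisfy (S2) and (S3), with $a$ the tail of the final arc.*

*(b) Let signatures $\sigma_q$ and an anchor $a\in U$ satisfy (S2) and (S3), and let $w_q$ be any words with these signatures. Then there is a walk with departure words $w_q$ that ends with the last arc of $a$.*

*Proof.* (a) Condition (S2) counts arrivals and departures. If $q\in U\setminus\{a\}$, the walk continues after its last departure from $q$. So the head of the last arc of $q$ lies in $U$ and has a later last departure. Following last arcs must therefore end at $a$.

(b) Regard each letter of each $w_q$ as a separate copy of an arc. Redirect the copy given by the last letter of $w_a$ to a new sink. Then (S2) becomes
$$\mathrm{outdeg}(q)=\mathrm{indeg}(q)+[q=\kappa(M)]\quad\text{for every state }q.\tag{2}$$
Start at $\kappa(M)$ and always leave by the first unused copy. By (2), a copy is available at every visit to a state. The walk thus ends in the sink, and $w_a$ is used up.

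If $w_{q'}$ is used up, then $q'$ was visited $\mathrm{outdeg}(q')$ times, and (2) shows that all copies entering $q'$ were used. Consequently, if the last arc of $q\ne a$ leads to such a state $q'$, then the last letter of $w_q$ was used, and so was all of $w_q$. By (S3) and induction on the distance to $a$, every word is used up. Restoring the redirected copy gives the required walk. ∎

*Proof of Theorem 1.* Both parts are proved by induction over the tree.

(i) The empty run yields idle schedules everywhere. For a nonempty successful run, take $W$ and the $v_q$ from Lemma 1. By Lemma 2(a), the signatures of the $w_q$ satisfy (S2) and (S3). They satisfy (S1) because the run is successful. For refined $q$, the run $v_q$ is successful and has exit word $w_q$. By induction it yields a certificate with output $\sigma_q$. Together these schedules form the required certificate.

(ii) We show that there is a successful run that has arc counts $f$, has the required exit signature, and applies exactly $w_q$ while $q$ is the active leaf, for every leaf $q$. Such a run is necessarily the one generated by the rule in the theorem.

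If the schedule of $M$ is idle, so are all schedules below it, and the empty run works. Otherwise, induction gives a run $v_q$ with these properties for each refined state $q$ of $M$. Let $w_q$ be its exit word, which has signature $\sigma_q$. For the leaves of $M$, put $v_q=w_q$.

Lemma 2(b) gives a walk with these departure words. By (S1), it ends with an exit arc into $G_M$. Lemma 1 then gives a closed run of $Z_M$ in which $M$ takes this walk and each $Z_{M_q}$ performs $v_q$. This run has all the claimed properties. ∎

### B. Proof of Proposition 1

An input that exits $Z_M$ causes only exit arcs to be taken. These are loops of cost zero. The input can therefore be deleted or repeated without changing the cost or any later configuration. In a successful run, keep only the last exiting occurrence of each letter, and then repeat it any positive number of times. This realises, at the same cost, every signature with the same set of letters and the same last letter. ∎

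### C. Proof of Proposition 2

Assume that the tables of the children are correct. Only the idle schedule has output $0$, so step 2 evaluates (1) for $s=0$.

Let $s\ne0$ be reduced. In a schedule with output $s$, each letter of $s$ occurs on exactly one used exit arc, with count $1$, and no other exit arc is used. Thus the signatures $\bar\sigma_q$ and the anchor form an admissible pattern with output $s$, and $f$ is feasible for its completion problem. Conversely, every feasible completion of such a pattern is a schedule with output $s$. By Proposition 1, all completions of $\pi$ have $F_q(\sigma_q)=c^q_{\pi_q}$. Hence step 3 evaluates (1).

There are at most $b(1+k2^{k-1})^b=2^{O(b|\Sigma|)}$ patterns. In a completion problem, exit arcs are loops and cancel from (S2). Substituting $f=1+f'$ on the internal arcs of the support gives an uncapacitated flow problem for $f'\ge0$. Its costs are nonnegative, and its supplies are integers of total at most $b|\Sigma|+1$.

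The successive shortest path algorithm [14] detects infeasibility or finds an integer optimum, using one augmentation along a simple path per unit of supply. It takes time polynomial in $b|\Sigma|$ and returns $f'\le b|\Sigma|+1$. ∎

### D. Proof of Theorem 2

Step 2 of Algorithm 2 only raises positive counts on loops of cost zero. It therefore preserves (S1)–(S3), the cost and every $\bar\sigma_q$, and it makes the output equal to the request. By induction, a request $s$ with $c^M_{\bar s}<\infty$ produces a certificate for $Z_M$ with output $s$ and cost $c^M_{\bar s}$. By Proposition 2 and Theorem 1, step 3 produces an optimal plan.

(i) Internal counts are at most $b|\Sigma|+2$. Each exit count is copied from a count of the parent, or equals $1$ at the root, so it obeys the same bound. The sum of all counts is thus $O(b^2|\Sigma|^2N)$, which bounds the length of the plan.

To generate the plan, keep the active path on a stack. Each input pops the machines that take an exit arc and then pushes the newly active machines. Every push is followed by a later exit arc of that machine, since the run is closed. The total work is linear in the sum of the counts, plus $O(bk)$ per machine. Adding the time of Algorithm 1 proves (i).

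(ii) A table depends only on its subsystem, so at most $t(1+\mathrm{depth}(Z))$ tables change. For sequential execution, perform step 2 at a machine only when it first becomes active. Each input then requires constant work per machine on the old and new active paths.

(iii) Identical subsystems with identical initial states and goals have identical tables, so each stored machine is processed once. ∎

### E. Proof of Proposition 3

Take a cheapest certificate with output $s_\bot$, and regard $f(q,x)$ as a number of copies of the arc $(q,x)$. By (S2), the copies in each non-idle machine $M$ split into one simple path from $\kappa(M)$ to $\tau$, possibly empty, and simple cycles. Call these *pieces*.

For each refined $q$ and each letter $x$, fix a bijection between the copies of $(q,x)$ and the copies of exit arcs with letter $x$ in $M_q$. It exists by Definition 4. Call corresponding copies *partners*.

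A cycle piece contains at most one exit copy. If it contains one and its machine is not the root, let its *parent* be the piece that contains the partner of this copy one layer higher. No other piece has a parent. This makes the pieces a forest, whose trees we call *bundles*.

A bundle has at most one piece in each machine. Indeed, a piece leaves each state $q$ at most once, so it is the parent of at most one piece in $M_q$. The claim follows by induction downwards from the top of the bundle. Hence each bundle contributes at most $1$ to each sum $\sum_xf(q,x)$.

Now *protect* the following pieces:

1. all path pieces, of which there are at most $N$;
2. for each state with nonzero signature, one piece that contains a copy of its last arc, at most $n$ in total;
3. for each exit copy on a path piece outside the root, the piece that contains its partner one layer higher.

The path pieces have at most $n-N$ arcs altogether, so at most $2n$ pieces are protected. Delete every bundle that contains no protected piece.

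Only cycles are deleted, so (S2) is preserved. Every last arc keeps a copy, so $U$, $\lambda$, the anchors, (S1) and (S3) are unchanged. The only exit copy of the root is the last arc of its anchor, so the output is still $s_\bot$.

Finally, consider an exit copy in $M_q$ and its partner at $q$. If the exit copy lies on a cycle piece, both belong to the same bundle. If it lies on a path piece, both are protected. Partners are therefore deleted together or kept together, and Definition 4 still holds.

The result is a certificate with at most $2n$ bundles. Its cost has not increased, since costs are nonnegative. ∎

### F. Proof of Proposition 4 and Theorem 3

We evaluate (1) from the leaves upwards, allowing only counts at most $L$. Fix a machine $M$ whose children have been processed. The idle schedule is handled directly. For the others, try each of the at most $bk$ choices of anchor $a$ and letter $\lambda(a)$ that satisfy (S1).

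Given (S2), condition (S3) is equivalent to the existence of *ranks* $h:Q\to\{0,\dots,b-1\}$ with
$$h(\mathrm{next}(q,\lambda(q)))<h(q)\quad\text{for all }q\in U\setminus\{a\}.\tag{3}$$
If (S3) holds, take the distance to $a$ along last arcs. Conversely, (2) shows that the head of the last arc of any $q\in U\setminus\{a\}$ lies in $U$. By (3), following last arcs must then end at $a$.

Enlarge each bag of the tree decomposition by the out-neighbours of its states. This is still a tree decomposition, because the bags containing a state meet the bags containing each of its in-neighbours. The new bags have size at most $\beta$, since $\bot$-arcs are loops. Root the decomposition, and *charge* each state to one bag that contains it and all its out-neighbours.

For a bag $B$, consider choices of signatures for the states charged to $B$ or below, and of ranks for the states occurring in $B$ or below. We require (3) at the charged states, and (S2) at the states that occur only strictly below $B$. The *key* of such a choice records:

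- the ranks of the states in $B$;
- the contribution of the chosen counts to the left side of (S2), for each state in $B$;
- the total chosen count on exit arcs, for each letter.

For each key, store the least value of $\sum_q\big(F_q(\sigma_q)+\sum_x\gamma(q,x)f(q,x)\big)$, summed over these charged states. Here $F_q$ is the table restricted to counts at most $L$. There are at most $(2bkL+1)^{2\beta+k}$ keys.

The entries for $B$ are computed as follows.

1. Start with all rank assignments on $B$, with zero contributions and zero cost.
2. Merge the child bags one at a time. Require equal ranks on shared states, check (S2) at the states of the child bag that are missing from $B$, and add contributions and costs.
3. For each state charged to $B$, try every signature with counts at most $L$ that respects (3) and the fixed choice at $a$. Add its contributions and cost.

The check in step 2 is valid because all contributions to a state are made at bags containing it. At the root bag, check (S2) for the remaining states. The exit counts and $\lambda(a)$ then give the output, and we keep the outputs with counts at most $L$.

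Each step takes time polynomial in the number of keys. This gives time $(bkL)^{O(\beta+k)}$ per machine, and storing the minimising choices recovers the certificate. This proves Proposition 4.

By Proposition 3, the choice $L=2n$ gives a cheapest certificate overall. Theorem 1(ii) turns it into an optimal plan in polynomial time. The certificate of Proposition 3 assigns at most $2n$ letters to each leaf, which gives the length bound in Theorem 3. ∎

### G. Proof of Theorem 4

In the constructions below, unspecified pairs $(q,x)$ are internal loops, unspecified costs are zero, and unspecified goal sets contain all states. A *pass* through a subsystem runs from an entry to the next exit.

A *latch* is a history machine with leaves $0$ (initial) and $1$, an internal arc $0\xrightarrow{o}1$, and an exit arc $(1,e)$. A *task* is a latch with goal set $\{1\}$.

**(i)** Under ETH, Vertex Cover has no algorithm with running time $2^{o(|V|+|E|)}$ [15, Ch. 14]. Take a graph without isolated vertices, with edges numbered $1,\dots,m$.

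*Two inputs.* Let $\Sigma=\{o,e\}$. The root has an initial leaf $H$, a state for each vertex and a state for each edge. A vertex state is refined by a latch whose arc $0\xrightarrow{o}1$ costs $1$. An edge state is refined by a task.

A binary tree of additional leaf states, with arcs labelled $o$ and $e$, leads from $H$ to the vertex states. From each vertex state, $e$ enters such a tree leading to the states of its incident edges. From each edge state, $e$ returns to $H$.

A task can be reached only after the latch of one of its endpoints has been paid for, and that latch can be reused for free. The optimal cost is thus the least size of a vertex cover. Both $b$ and $N$ are $O(|V|+|E|)$.

*Two states.* Let $\Sigma=\{o,e,1,\dots,m\}$. All machines below are history machines with two states, and they start in the first.

- The *gate* of a vertex has an arc $0\xrightarrow{o}1$ of cost $1$. The input $e$ exits at both states, and the edges incident with the vertex exit at state $1$.
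- $R_{|V|}$ is the last gate. For $i<|V|$, the states of $R_i$ are refined by the $i$th gate and by $R_{i+1}$. The input $e$ leads from the first to the second, and $1,\dots,m$ exit at both.
- $T_0=R_1$. For $j\ge1$, the states of $T_j$ are refined by $T_{j-1}$ and by a task. The input $j$ leads from the first to the second, $e$ leads back, and $j+1,\dots,m$ exit at the first.

The root is $T_m$. Reaching task $j$ requires the input $j$ to exit an opened gate, so the opened gates form a vertex cover. Conversely, given a cover, move through the gates using $e$. Open each gate of the cover, and there apply $j,o,e$ for each incident edge $j$. The optimal cost is again the least size of a cover, and both $|\Sigma|$ and $N$ are $O(|V|+|E|)$.

**(ii)** Under ETH, bin packing with $r$ bins and sizes in unary has no algorithm with running time $g(r)|I|^{o(r/\log r)}$, where $|I|$ is the input length [16]. Let the sizes be $z_1,\dots,z_m$ and the capacity $C$. After rejecting oversized instances and adding items of size $1$, we may assume $\sum_iz_i=rC$. Let $\Sigma=\{o,e,1,\dots,r\}$. We use four components.

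- A *choice* between two subsystems is a reset machine with a leaf start state and two states refined by the subsystems. The inputs $o$ and $e$ lead from the start to these states, where all inputs exit. Nesting gives a choice among any number of subsystems.
- $\mathrm{Stock}(z)$ is a choice among $z$ tasks. Each pass crosses one task and exits with $e$. So $z$ passes are necessary and sufficient to complete all its tasks.
- A *switch* is a history machine with leaves $0$ (initial) and $1,\dots,r$. It has internal arcs $0\xrightarrow{j}j$ and exit arcs $(j,j)$. All its passes exit with the same letter.
- *Item $i$* is a reset machine whose start state is refined by $\mathrm{Stock}(z_i)$. From there, $e$ leads to a state refined by a switch, where $1,\dots,r$ exit.

All reset machines begin in their start states. The root has a leaf $H$, which is its initial state and its only goal state. It also has a state $A$ refined by a choice among the items, and states $B_1,\dots,B_r$, each refined by a copy of $\mathrm{Stock}(C)$. Its arcs are $H\xrightarrow{e}A$, $A\xrightarrow{j}B_j$ of cost $1$, and $B_j\xrightarrow{e}H$.

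A feasible plan consists of rounds from $H$ to $H$. Each round costs $1$ and crosses one item and one $B_j$. Item $i$ needs at least $z_i$ rounds, and $B_j$ needs at least $C$. A plan of cost at most $rC$ must meet all these bounds with equality. The switches send all rounds of an item to the same $B_j$, so such a plan defines a packing.

Conversely, a packing gives a plan of cost $rC$. Since $p=O(r)$ and $N=O(rC)$, the claim follows.

**(iii)** A shortest plan among the optimal ones repeats no configuration, so its length is below $b^N$. By Theorem 1(i), it has a certificate whose counts have $O(N\log b)$ bits. Definitions 3 and 4 and the cost bound can be checked in polynomial time. By Theorem 1(ii), every accepted certificate with output $s_\bot$ yields a plan. Hence the problem is in NP.

For hardness, let $\Sigma=\{x,y\}$. We first build counters. The counter $K_1$ is a toggle. The counter $K_{i+1}$ is a reset machine that begins in its start state $\mathit{lo}$, refined by $K_i$. It has a second state $\mathit{hi}$, refined by a toggle. At $\mathit{lo}$, the input $x$ exits and $y$ leads to $\mathit{hi}$. At $\mathit{hi}$, both inputs exit.

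Read the toggles as a binary number, with the toggle at $\mathit{hi}$ most significant. By induction, each pass through $K_d$ adds $1$ modulo $2^d$. It exits with $y$ exactly when the value wraps to $0$.

Take a Subset Sum instance with sizes $z_1,\dots,z_m$ and target $C$, written in binary. Choose the least $d$ with $2^d>C+\sum_iz_i$. Let $P_{m+1}$ be a history machine with a single leaf, at which only $y$ exits. For $i\le m$, let $P_i$ be a history machine with three states:

- an initial leaf, from which $x$ leads to $\mathit{item}$ and $y$ leads to $\mathit{rest}$;
- $\mathit{item}$, refined by $K_d$ with initial value $2^d-1-z_i$, where $x$ exits and $y$ leads to $\mathit{rest}$;
- $\mathit{rest}$, refined by $P_{i+1}$, where both inputs exit.

If $P_i$ enters $\mathit{item}$, it exits with $x$ exactly $z_i$ times before it reaches $\mathit{rest}$. The possible numbers of $x$-exits of $P_1$ before its first $y$-exit are therefore exactly the subset sums.

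The root has an initial state $A$ refined by $P_1$, a state $B$ refined by $K_d$ with initial value $0$, and a leaf $\mathit{end}$. Its arcs are $A\xrightarrow{x}B$, $A\xrightarrow{y}\mathit{end}$ and $B\xrightarrow{x,y}A$. The goal requires the root to be in $\mathit{end}$ and the toggles below $B$ to represent $C$.

This objective is feasible exactly when $C$ is a subset sum. The construction has $b=3$ and $N=O(md)$, which proves NP-hardness. Every feasible plan has length at least $C$. Taking $m=1$ and $z_1=C$ gives $N=O(\log C)$, and hence plans of length $2^{\Omega(N)}$. ∎
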